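\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\overline{\mathcal{X}}}
\newcommand{\Hp}{\mathcal{H}_+}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\head}[1]{\vspace{5pt}\noindent{\bf #1:}}

\begin{document}

\title{A Short Proof of Convergence Rates for Estimators Based on Stein's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stein's method supplies kernel interpolants whose integrals are known, and subtracting such an interpolant from an integrand accelerates Monte Carlo integration.
Oates, Cockayne, Briol and Girolami quantified the acceleration by combining scattered data approximation theory with an analysis of the fill distance of a random sample.
We derive their rate directly from Taylor's theorem, the continuity of matrix inversion and a union bound over a fixed number of balls.
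The argument removes both the $\epsilon$-loss in their exponent and their restriction to well-spread samples.
It extends to every uniformly ergodic Markov chain, reversible or not, from any initial distribution.
\end{abstract}

\section{Introduction} \label{intro}

The task at hand is to approximate
$$
\int f \dd\Pi
$$
from $n$ values of $f$, when the density $\pi$ of $\Pi$ is known only up to a constant factor.
The sample mean has mean square error of order $n^{-1}$, however smooth $f$ may be.
The control functional estimator of \cite{OGC} uses $\nabla \log \pi$ to exploit smoothness, and its rate of convergence was established by \cite{OCBG}.

\head{Main Contribution}
We give a short and elementary proof of that rate.
Suppose that $m$ of the $n$ states are used to fit the control functional.
Let $d$ be the dimension, and let $a$ and $b$ measure the smoothness of the density and of the kernel.
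Theorems 1 and 2 of \cite{OCBG}, for independent and Markov chain samples respectively, bound the mean square error by $O((n-m)^{-1} m^{-2(a \wedge b)/d + \epsilon})$, after restriction to the event that the $m$ states cover the domain well.
In both settings we obtain
$$
O\left( (n-m)^{-1} m^{-2 (a \wedge b)/d} \right),
$$
with no such restriction and under a subset of the original assumptions.

\head{Control Functionals}
A control variate is a function of known integral that is subtracted from $f$ before averaging.
For a control functional, this function is fitted to $f$ in a rich enough space that the residual tends to zero as more states are used.
In the construction of \cite{OGC} the fit is by minimum-norm interpolation.
The residual is then a function with bounded derivatives that vanishes at $m$ random points, and the whole difficulty is to show that such a function is small.

\head{Technical Contribution}
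Put $s = a \wedge b$ and fix a single point $\bm{x}$.
At each small scale $t$ there are $N$ balls within distance $t$ of $\bm{x}$, of radius proportional to $t$, with the following property: a function with bounded derivatives of order $s$ and a zero in each ball is $O(t^s)$ at $\bm{x}$.
The balls are rescaled copies of one configuration, chosen before any state is drawn, and $N$ depends only on $s$ and $d$.
The probability that one of them contains no state is exponentially small in $m t^d$.
Integrating over $t$ gives the rate.

\head{Relation to Other Proofs}
The proof of \cite{OCBG} passes through the fill distance, which is the largest distance from a point of the domain to the sample.
The interpolation error is bounded in terms of this quantity by \citet[Thm.~11.13]{Wendland}, a result that rests on norming sets and local polynomial reproduction.
The fill distance is then controlled by a six-step covering argument.
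For Markov chains, a minorisation theorem and a variance-bounding theorem for reversible chains are also invoked.
Later analyses of related kernel quadrature rules combine Sobolev sampling inequalities with coverage of the domain, and lose a logarithm for random states \citep{Barp,Bandoni}.

The closest work is that of \cite{KNS}, which builds on \cite{KS} and obtains rates without logarithms for Sobolev functions sampled at independent uniform points.
The strategy of bounding the error at a fixed point and integrating a tail bound is taken from there.
Their estimates could also be used to remove the $\epsilon$ for independent samples, so in that case our contribution is the proof and not the rate.
Their argument, which covers more function spaces than ours, uses Wendland's theorem on moving least squares, the fact that cones satisfy a cone condition, a random dyadic scale defined by local fill distances, grids of cubes, and a separate bound on the global fill distance.
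None of these is needed here.
In their place we use an observation that goes back to \cite{Duchon}: polynomial interpolation remains stable when each node moves within a small ball.
Duchon used such balls to obtain bounds in terms of the fill distance, whereas we compute directly the probability that they are occupied.
When $s = 1$ a single ball suffices, and the argument becomes a nearest-neighbour estimate of the kind used by \cite{Leluc}.

For Markov chains we use two standard devices, a drift function built from the Poisson equation \citep[see][]{MT} and a gap in time to weaken dependence.
Both are worked out in full.

\head{Outline}
Sec.~\ref{methods} defines the estimator and states the results.
Sec.~\ref{examples} shows by example that two side statements in \cite{OCBG}, on singular kernel matrices and on unbiasedness for Markov chains, must be qualified.
Sec.~\ref{conclusion} concludes, and the proofs are in Sec.~\ref{supplement}.

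\section{Methods} \label{methods}

Assumptions carry the labels that they have in \cite{OCBG}.
Gaps in the numbering correspond to assumptions that we do not need.

\subsection{Set-up and Notation}

Let $\X$ be the closure of a bounded open set $\mathcal{X} \subset \mathbb{R}^d$, and let $\Pi$ be a distribution on $\X$ with Lebesgue density $\pi$.
We abbreviate $\Pi(g) = \int g \dd\Pi$ and $a \wedge b = \min(a,b)$.
A function is in $C^j(\X)$ if its partial derivatives of order at most $j$ exist in the interior of $\X$ and are continuous up to the boundary.
A kernel is in $C_2^j(\X)$ if the same is true of its derivatives of order at most $j$ in each argument.
The cone with apex $\bm{x}$, unit axis $\bm{\xi}$, acute angle $\theta$ and radius $t > 0$ is
$$
\mathcal{C}(\bm{x},\bm{\xi},\theta,t) = \left\{ \bm{x} + \bm{y} \; : \; \|\bm{y}\|_2 \leq t, \; \bm{y}^\top \bm{\xi} \geq \|\bm{y}\|_2 \cos\theta \right\}.
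$$
It is convex and has non-empty interior.

\subsection{Control Functionals}

Let $1 \leq m < n$, and divide the states into $\mathcal{D}_0 = \{\bm{x}_i\}_{i=1}^m$ and $\mathcal{D}_1 = \{\bm{x}_i\}_{i=m+1}^n$.
Given an approximation $f_m$ to $f$ that is built from $\mathcal{D}_0$, the estimator is
\begin{equation}
I_{m,n} = \Pi(f_m) + \frac{1}{n-m} \sum_{i=m+1}^n (f - f_m)(\bm{x}_i). \label{estimator}
\end{equation}

\subsection{Stein Operators on Hilbert Spaces}

Let $\mathcal{H}$ be the reproducing kernel Hilbert space of a kernel $k$ on $\X$.
For some integers $a,b \geq 0$, assume:
\begin{enumerate}
\item[(A1)] $\pi \in C^{a+1}(\X)$.
\item[(A3)] $k \in C_2^{b+1}(\X)$.
\item[(A5)] $\pi > 0$ on $\X$.
\end{enumerate}
Throughout, $s = a \wedge b$.
The Stein operator is $\mathbb{S}_\pi[\bm{\phi}] = \nabla \cdot \bm{\phi} + \bm{\phi} \cdot \nabla \log \pi$.
For a fixed $c > 0$, the space $\Hp$ consists of the functions
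\begin{equation}
g = \beta + \mathbb{S}_\pi[\bm{\phi}], \quad \beta \in \mathbb{R}, \; \bm{\phi} \in \mathcal{H}^d,
\qquad \text{with} \qquad
\|g\|_{\Hp}^2 = \min \Big\{ \frac{\beta^2}{c} + \sum_{i=1}^d \|\phi_i\|_{\mathcal{H}}^2 \Big\}, \label{space}
\end{equation}
the minimum being over all such representations of $g$.
Its reproducing kernel is
$$
k_+(\bm{x},\bm{x}') = c + \sum_{i=1}^d \big( \partial_{x_i} + \partial_{x_i} \log\pi(\bm{x}) \big) \big( \partial_{x_i'} + \partial_{x_i'} \log\pi(\bm{x}') \big) k(\bm{x},\bm{x}')
$$
\citep{OGC}.
This kernel is continuous on $\X \times \X$, and we regard the elements of $\Hp$ as continuous functions on $\X$.
Apart from this Hilbert space structure, all that we need to know about $\Hp$ is the following form of Taylor's theorem.

\begin{lemma} \label{taylor}
Assume (A1,3,5).
There is a constant $C_0$ such that every $g$ with $\|g\|_{\Hp} \leq 1$ satisfies $|g| \leq C_0$ on $\X$.
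Moreover, if $s \geq 1$, then for every cone of radius $t$ contained in $\X$ there is a polynomial $p$ of degree less than $s$ with $|g - p| \leq C_0 t^s$ on that cone.
\end{lemma}

\subsubsection{Approximation in $\Hp$}

The integrand is assumed to lie in this space:
\begin{enumerate}
\item[(A6)] $f \in \Hp$.
\end{enumerate}
Let $f_m$ be the element of $\Hp$ of least norm that agrees with $f$ on $\mathcal{D}_0$.
The functions that vanish on $\mathcal{D}_0$ form the orthogonal complement of $\mathrm{span}\{k_+(\cdot,\bm{x}_i)\}_{i=1}^m$, so $f_m$ is the orthogonal projection of $f$ onto this span.
Hence $\|f - f_m\|_{\Hp} \leq \|f\|_{\Hp}$, and
\begin{equation}
|f - f_m| \leq \|f\|_{\Hp} \, e_m,
\qquad
e_m(\bm{x}) := \sup \left\{ |g(\bm{x})| \, : \, \|g\|_{\Hp} \leq 1, \; g(\bm{x}_1) = \dots = g(\bm{x}_m) = 0 \right\}. \label{power}
\end{equation}
The function $e_m$ is the usual power function.
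It is non-increasing in $m$.

\subsection{Theoretical Results}

The domain is required to satisfy an interior cone condition:
\begin{enumerate}
\item[(A7)] For some acute angle $\theta$ and some $r > 0$, each $\bm{x} \in \X$ is the apex of a cone $\mathcal{C}(\bm{x},\bm{\xi},\theta,r) \subseteq \X$, whose axis $\bm{\xi}$ may depend on $\bm{x}$.
\end{enumerate}

\subsubsection{The Case of Independent Samples}

Independent draws from $\Pi$ all miss a set $A$ with probability $(1 - \Pi(A))^m$.
They therefore satisfy, with $\kappa = 1$, the condition
\begin{equation}
\Prob[\bm{x}_1,\dots,\bm{x}_m \notin A] \leq 3 \exp(- \kappa m \Pi(A)) \qquad \text{for all Borel } A \subseteq \X \text{ and } m \geq 1. \label{miss}
\end{equation}
The constants $3$ and $\kappa$ leave room for Markov chains.
The next lemma is the heart of the paper.

\begin{lemma} \label{pointwise}
Assume (A1,3,5,7), and let the states satisfy Eqn.~\ref{miss} for some $\kappa > 0$.
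Then
$$
\sup_{\bm{x} \in \X} \; \E[e_m(\bm{x})^2] = O(m^{-2s/d}).
$$
\end{lemma}

Integrating this bound against $\Pi$ gives the main result.

\begin{theorem} \label{independent}
Assume (A1,3,5--7), and let $\bm{x}_1,\dots,\bm{x}_n$ be independent draws from $\Pi$.
Then $I_{m,n}$ is an unbiased estimator of $\Pi(f)$, and
\begin{equation}
\E\left[ \left( I_{m,n} - \Pi(f) \right)^2 \right] \leq C \, \|f\|_{\Hp}^2 \, (n-m)^{-1} \, m^{-2 \frac{a \wedge b}{d}} \label{rate}
\end{equation}
for a constant $C$ that does not depend on $f$, $m$ or $n$.
\end{theorem}

\noindent
In \citet[Thm.~1]{OCBG} the squared error is multiplied by the indicator that the fill distance of $\mathcal{D}_0$ is below a threshold, and the bound is multiplied by $m^\epsilon$.
That statement follows from Eqn.~\ref{rate}, for every threshold and every $\epsilon > 0$.

\subsubsection{The Case of Non-Independent Samples}

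Now consider a Markov chain on $\X$ with transition kernel $P$ and invariant distribution $\Pi$.
Write $\Delta_j(\bm{x},\cdot) = |P^j(\bm{x},\cdot) - \Pi|$ for the total variation measure of the difference.
\begin{enumerate}
\item[(A8)] Uniform ergodicity: there are $R \geq 1$ and $\rho \in (0,1)$ such that $\Delta_j(\bm{x},\X) \leq R \rho^j$ for all $\bm{x} \in \X$ and $j \geq 0$.
\end{enumerate}

\begin{lemma} \label{hitting}
Under (A8), and for any initial distribution, Eqn.~\ref{miss} holds with $\kappa = (1-\rho)/(3R)$.
\end{lemma}

Lemma~\ref{pointwise} thus applies as it stands, and only the correlations in Eqn.~\ref{estimator} remain to be handled.

\begin{theorem} \label{dependent}
Assume (A1,3,5--8).
Then Eqn.~\ref{rate} holds when $\bm{x}_1,\dots,\bm{x}_n$ are consecutive states of the chain, with any initial distribution.
It also holds when $\mathcal{D}_1$ is instead a stationary run of the chain that is independent of $\mathcal{D}_0$, and in this second case $I_{m,n}$ is unbiased.
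\end{theorem}

\subsection{Commentary}

\head{On the Assumptions}
\cite{OCBG} also assume an integrability condition (A$\bar{2}$), a boundary condition (A4) and a piecewise smooth boundary.
These ensure that $\Pi(\mathbb{S}_\pi[\bm{\phi}]) = 0$, so that $\Pi(f_m)$ can be computed.
They are needed to implement Eqn.~\ref{estimator}, but play no part in bounding its error.
Reversibility of the chain is not needed either.

\head{On the Interpolant}
\cite{OCBG} define $f_m$ by the same minimum-norm problem.
They add the convention that $f_m = 0$ if the matrix $\mathbf{K}_+ = [k_+(\bm{x}_i,\bm{x}_j)]_{i,j \leq m}$ is singular, after repeated states have been removed.
We keep the minimum-norm interpolant, which always exists under (A6) and is unaffected by repeats.
The two estimators coincide when $\mathbf{K}_+$ is almost surely invertible.
Without that proviso the convention can destroy the rate, as Sec.~\ref{examples} shows.

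\head{On the Results}
When $m$ and $n-m$ are both of order $n$, the root mean square error is $O(n^{-1/2 - s/d})$.
No logarithm appears because the supremum in Lemma~\ref{pointwise} is outside the expectation, so the largest hole in the sample never has to be controlled.
Read literally, \citet[Thm.~2]{OCBG} also asserts unbiasedness along a single run of a chain.
That assertion is false in general (Sec.~\ref{examples}), which is why Theorem~\ref{dependent} distinguishes two cases.

\section{Examples} \label{examples}

Take $\Pi$ uniform on $[0,1]$ and $k(x,x') = x(1-x)\,x'(1-x')$.
All the assumptions of \cite{OCBG} on the domain, density and kernel hold, for every $a$ and $b$.
Here $k_+(x,x') = c + (1-2x)(1-2x')$, and $\Hp$ is the space of affine functions.

\head{Independent Samples}
Let $f(x) = x$.
The matrix $\mathbf{K}_+$ has rank at most two.
For $m \geq 3$, the convention $f_m = 0$ would therefore turn $I_{m,n}$ into a sample mean, with mean square error $1/(12(n-m))$ whatever $\mathcal{D}_0$ may be.
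The minimum-norm interpolant, in contrast, is almost surely equal to $f$.

\head{Dependent Samples}
The kernel $P(x,\cdot) = \frac{1}{2}\delta_x + \frac{1}{2}\Pi$ is reversible and uniformly ergodic.
Start it from $\Pi$, and take $f = 1$, $m = 1$ and $n = 2$.
The residual $g = 1 - k_+(\cdot,x_1)/k_+(x_1,x_1)$ vanishes at $x_1$, so
$$
\E[I_{1,2} - 1 \mid x_1] \; = \; \E[g(x_2) \mid x_1] - \Pi(g) \; = \; -\frac{1}{2} \Pi(g) \; = \; -\frac{1}{2} \cdot \frac{(1-2x_1)^2}{c + (1-2x_1)^2}.
$$
This is almost surely negative, so the estimator is biased.

\section{Conclusion} \label{conclusion}

The convergence rate of control functionals follows from two facts.
A smooth function is small at a point if it has a zero in each of a few nearby balls, and a random sample rarely misses a given ball.
The Stein operator enters only through Lemma~\ref{taylor}, so the proof applies to any continuous kernel for which the conclusion of that lemma holds.
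As in \cite{OCBG}, the analysis does not cover unbounded domains, densities that vanish, or integrands outside $\Hp$.

\section{Supplement} \label{supplement}

\subsection{Preliminaries}

We use one textbook fact on the smoothness of functions in $\mathcal{H}$ \citep[Cor.~4.36]{SC}.
Suppose that, on an open set, $\partial_{\bm{x}}^\alpha \partial_{\bm{x}'}^\alpha k$ exists and is continuous for every multi-index with $|\alpha| \leq j$.
Then each $\phi \in \mathcal{H}$ is $j$ times continuously differentiable there, and
\begin{equation}
|\partial^\alpha \phi(\bm{x})|^2 \leq \|\phi\|_{\mathcal{H}}^2 \; \partial_{\bm{x}}^\alpha \partial_{\bm{x}'}^\alpha k(\bm{x},\bm{x}') \big|_{\bm{x}' = \bm{x}}, \qquad |\alpha| \leq j. \label{derivatives}
\end{equation}

As for measurability, $e_m(\bm{x}) = \inf_{\bm{w}} \| k_+(\cdot,\bm{x}) - \sum_{i=1}^m w_i k_+(\cdot,\bm{x}_i) \|_{\Hp}$ is an infimum of continuous functions of $(\bm{x},\bm{x}_1,\dots,\bm{x}_m)$, and so is jointly Borel.
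Each $\Delta_j$ is a measurable kernel because the Borel $\sigma$-algebra is countably generated.

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{taylor}]
By Eqn.~\ref{space}, $g = \beta + \mathbb{S}_\pi[\bm{\phi}]$ with $\beta^2 \leq c$ and $\|\phi_i\|_{\mathcal{H}} \leq 1$.
In the interior of $\X$, each $\phi_i$ has bounded continuous derivatives up to order $b+1$, by (A3) and Eqn.~\ref{derivatives}.
So does $\nabla \log \pi$ up to order $a$, by (A1,5).
By the product rule, so does $g$ up to order $s$, with bounds that do not depend on $g$.
In particular $g$ is uniformly bounded.

The interior of a cone of radius $t$ in $\X$ is convex, has diameter at most $2t$ and lies in the interior of $\X$.
Let $p$ be the Taylor polynomial of $g$ of degree $s-1$ at any interior point of the cone.
Taylor's theorem gives $|g - p| \leq C_0 t^s$ in the interior of the cone, and continuity extends this to the whole cone.
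\end{proof}

\begin{proof}[Proof of Lemma \ref{pointwise}]
Lemma~\ref{taylor} gives $e_m \leq C_0$, which settles the case $s = 0$.
Let $s \geq 1$.

\head{Step \#1} {\it Choose the balls.}
Fix a reference cone $\mathcal{C} = \mathcal{C}(\bm{0},\bm{\xi}_0,\theta,1)$, and let $\bm{v}(\bm{z}) \in \mathbb{R}^N$ list the monomials in $\bm{z}$ of degree less than $s$.
A non-zero polynomial cannot vanish on an open set, so there are $N$ interior points of $\mathcal{C}$ whose images under $\bm{v}$ form a basis of $\mathbb{R}^N$.
By continuity of matrix inversion, there are balls $B_1,\dots,B_N \subset \mathcal{C}$ around these points and a constant $L$ such that, for any choice of $\bm{z}_j \in B_j$, we can write $\bm{v}(\bm{0}) = \sum_j w_j \bm{v}(\bm{z}_j)$ with $\sum_j |w_j| \leq L$.
Thus every polynomial $q$ of degree less than $s$ satisfies
\begin{equation}
|q(\bm{0})| \leq L \max_j |q(\bm{z}_j)| \qquad \text{whenever } \bm{z}_1 \in B_1, \dots, \bm{z}_N \in B_N. \label{stable}
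\end{equation}

\head{Step \#2} {\it One state in each ball is enough.}
Fix $\bm{x} \in \X$ and $0 < t \leq r$.
By (A7) there is an orthogonal matrix $\mathbf{U}$ such that $T\bm{z} = \bm{x} + t\mathbf{U}\bm{z}$ maps $\mathcal{C}$ into $\X$.
Suppose that each ball $TB_j$ contains a state $T\bm{z}_j \in \mathcal{D}_0$.
Let $g$ vanish on $\mathcal{D}_0$, with $\|g\|_{\Hp} \leq 1$, and let $p$ be the polynomial of Lemma~\ref{taylor} for the cone $T\mathcal{C}$.
Then $|p(T\bm{z}_j)| \leq C_0 t^s$ for each $j$, and Eqn.~\ref{stable} with $q = p \circ T$ gives
$$
|g(\bm{x})| \leq |p(\bm{x})| + C_0 t^s \leq (L+1) C_0 t^s .
$$
Hence $e_m(\bm{x}) \leq C_1 t^s$, where $C_1 = C_0 \max(L+1, r^{-s})$.

\head{Step \#3} {\it The balls are rarely empty.}
We have $\Pi(TB_j) \geq \eta t^d$, where $\eta = \min_{\X} \pi \cdot \min_j \mathrm{vol}(B_j)$ is positive by (A1,5).
Step \#2, Eqn.~\ref{miss} and a union bound give
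$$
\Prob[e_m(\bm{x}) > C_1 t^s] \leq 3N \exp(-\kappa \eta m t^d).
$$
This holds for $t > r$ as well, since then $C_1 t^s \geq C_0$ and the event is empty.
Therefore
$$
\E[e_m(\bm{x})^2] = C_1^2 \int_0^\infty 2s \, t^{2s-1} \, \Prob[e_m(\bm{x}) > C_1 t^s] \dd t
\leq 3N C_1^2 \, \Gamma\!\left(1 + \tfrac{2s}{d}\right) (\kappa \eta m)^{-2s/d},
$$
and none of the constants depends on $\bm{x}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{independent}]
Put $g = f - f_m$.
Given $\mathcal{D}_0$, the error $I_{m,n} - \Pi(f)$ is the average of the $n-m$ independent centred variables $g(\bm{x}_i) - \Pi(g)$, $i > m$, each of variance at most $\Pi(g^2)$.
So $I_{m,n}$ is unbiased and, by Eqn.~\ref{power} and Tonelli's theorem,
$$
\E\left[ (I_{m,n} - \Pi(f))^2 \right] \leq \frac{\|f\|_{\Hp}^2}{n-m} \int \E[e_m(\bm{x})^2] \, \Pi(\mathrm{d}\bm{x}).
$$
Now apply Lemma~\ref{pointwise}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hitting}]
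Let $\tau = R/(1-\rho)$ and
$$
V(\bm{x}) = 2\tau - \sum_{j \geq 0} \left( P^j(\bm{x},A) - \Pi(A) \right).
$$
By (A8) the series converges uniformly and $\tau \leq V \leq 3\tau$.
Shifting the index of summation gives $PV = V + 1_A - \Pi(A)$.
Outside $A$ we therefore have $PV \leq \lambda V$, where $\lambda = 1 - \Pi(A)/(3\tau)$.

Let $E_m$ be the event that $\bm{x}_1,\dots,\bm{x}_m \notin A$, with $E_0$ the sure event.
By the Markov property,
$$
\E[1_{E_m} V(\bm{x}_{m+1})] = \E[1_{E_m} PV(\bm{x}_m)] \leq \lambda \, \E[1_{E_{m-1}} V(\bm{x}_m)].
$$
Iterating gives $\tau \, \Prob[E_m] \leq 3\tau \lambda^m$, and $\lambda^m \leq \exp(-m\Pi(A)/(3\tau))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dependent}]
By linearity we may assume $\|f\|_{\Hp} = 1$.
Put $g = f - f_m$, $\bar{g} = g - \Pi(g)$ and $\ell = \lceil m/2 \rceil$.
Then $|g| \leq e_m \leq e_\ell \leq C_0$, and $e_\ell$ depends only on $\bm{x}_1,\dots,\bm{x}_\ell$.

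Fix $m < i \leq j \leq n$.
Since $g$ is determined by $\mathcal{D}_0$, the Markov property gives
$$
\E[\bar{g}(\bm{x}_j) \mid \bm{x}_1,\dots,\bm{x}_i] = \int g(\bm{y}) \left( P^{j-i}(\bm{x}_i,\mathrm{d}\bm{y}) - \Pi(\mathrm{d}\bm{y}) \right).
$$
Hence $\E[\bar{g}(\bm{x}_i) \bar{g}(\bm{x}_j)] \leq \E[F(\bm{x}_i)]$, where
$$
F(\bm{z}) = \big( e_\ell(\bm{z}) + \Pi(e_\ell) \big) \int e_\ell(\bm{y}) \, \Delta_{j-i}(\bm{z},\mathrm{d}\bm{y}).
$$
For each fixed $\bm{z}$, (A8), Tonelli's theorem and the Cauchy--Schwarz inequality give
$$
0 \leq F(\bm{z}) \leq 2 C_0^2 R \rho^{j-i}
\qquad \text{and} \qquad
\E[F(\bm{z})] \leq 2 R \rho^{j-i} \sup_{\bm{y}} \E[e_\ell(\bm{y})^2].
$$
The supremum is $O(m^{-2s/d})$, by Lemmas~\ref{pointwise} and~\ref{hitting}.

Given $\bm{x}_1,\dots,\bm{x}_\ell$, the function $F$ is fixed and $\bm{x}_i$ has law $P^{i-\ell}(\bm{x}_\ell,\cdot)$, where $i - \ell \geq m/2$.
Comparing this law with $\Pi$ by (A8),
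\begin{equation}
\E[F(\bm{x}_i)] \leq \int \E[F(\bm{z})] \, \Pi(\mathrm{d}\bm{z}) + R\rho^{m/2} \cdot 2 C_0^2 R \rho^{j-i} \leq C_2 \, \rho^{j-i} \, m^{-2s/d} \label{decouple}
\end{equation}
for a constant $C_2$, because $\rho^{m/2} = O(m^{-2s/d})$.
Summing over all pairs,
$$
\E\left[ (I_{m,n} - \Pi(f))^2 \right] = \frac{1}{(n-m)^2} \sum_{i,j = m+1}^n \E[\bar{g}(\bm{x}_i) \bar{g}(\bm{x}_j)] \leq \frac{2C_2}{1-\rho} \cdot \frac{m^{-2s/d}}{n-m}.
$$

If $\mathcal{D}_1$ is an independent stationary run, then each $\bm{x}_i$ with $i > m$ has law $\Pi$ given $\mathcal{D}_0$.
The same proof applies, with the term involving $\rho^{m/2}$ absent from Eqn.~\ref{decouple}.
In this case $\E[\bar{g}(\bm{x}_i)] = 0$, so $I_{m,n}$ is unbiased.
\end{proof}

\end{document}
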